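# The Regularity of Optimal Consumption in Economic Dynamics with a Non-Smooth Fiscal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-smooth fiscal rule can put kinks into the value function of a concave growth model. We ask how abruptly optimal consumption can then respond to capital. Under monotonicity, Inada and depreciation conditions, and provided the value function is finite, optimal consumption is a continuous function of the strictly positive capital stocks. If utility is also locally strongly concave in consumption, this function is locally Hölder continuous, with exponent 1/2 for one capital good and 1/4 for any number of them. Both exponents are best possible, the second already for two capital goods. For one capital good, the consumption functions that can occur on a compact interval free of steady states are exactly the positive absolutely continuous functions with a square-integrable derivative. We also show that the value function of Hosoya's Keynesian model is continuously differentiable for every depreciation rate.

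## 1 Introduction

Much of what a growth model predicts is contained in its consumption function, which assigns the optimal consumption to each level of capital. For smooth concave models in continuous time, this function is well understood. Benveniste and Scheinkman [1] proved the differentiability of the value function. Santos [15] and Gota and Montrucchio [7] gave conditions under which the optimal policy is Lipschitz.

Hosoya [9] pointed out that smoothness is hard to defend once a government is present. A rule that starts spending when consumption falls below a threshold puts a kink into the accumulation equation $\dot k=F(k,c)$. Extending [8], he characterized the value function $\bar V$ of such a model as a viscosity solution to the Hamilton–Jacobi–Bellman (HJB) equation. He then obtained optimal paths from the differential inclusion
$$\dot k\in F(k,c^*(\partial\bar V(k),k)),\tag{1.1}$$
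where $c^*(p,k)$ is the consumption chosen at the shadow price $p$. Continuity of optimal consumption was proved only under an extra differentiability assumption.

This leaves a natural question. **If the fiscal rule is arbitrary, subject to the concavity of the model, how abruptly can optimal consumption respond to capital?** The form of (1.1) suggests that consumption jumps wherever $\bar V$ has a kink.

It does not. We work with $n$ capital goods at strictly positive levels, under concavity, monotonicity and Inada assumptions that involve no differentiability. The set $c^*(\partial\bar V(k),k)$ is always a single point $\sigma(k)$, and $\sigma$ is continuous (Theorem 1). Our main results quantify this when utility is locally strongly concave in consumption.

First, $\sigma$ is locally Hölder with exponent $1/2$ if $n=1$, and with exponent $1/4$ for every $n$. More precisely, if the static choice $c^*$ has Hölder exponent $\beta$, then $\sigma$ has exponent $\beta/(1+2\beta)$, and $\beta=1/2$ is always available (Theorem 2).

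Second, for $n=1$ we identify the possible consumption functions on a compact interval without steady states. They are exactly the positive elements of the Sobolev space $H^1$. Each one is generated by a convex fiscal rule in an AK economy with logarithmic utility (Theorem 3).

Third, two capital goods suffice to make the exponent $\beta/(1+2\beta)$ sharp for every $\beta\in[1/2,1]$. In particular, no modulus of continuity of order $o(r^{1/4})$ is valid for all rules. With three stocks, the exponent $1/4$ is attained by a rule with finitely many quadratic pieces (Theorem 4).

We also settle a case left open in [9]: the value function of the Keynesian model in that paper is continuously differentiable even when capital depreciates (Proposition 2). Other rules that meet all the assumptions of [9] do produce kinks (Proposition 3).

Section 2 gives the model and definitions. Section 3 contains the main results, and Section 4 treats the two examples. Section 5 compares the results with earlier work, and Section 6 concludes. Two preliminary proofs are deferred to the appendix.

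## 2 Model and Definitions

### 2.1 Model

Let $\rho>0$ and $n\ge1$. We study the problem
$$\begin{aligned}\max\quad&\int_0^\infty e^{-\rho t}u(c(t),k(t))\,dt\\ \text{subject to}\quad&\dot k(t)=F(k(t),c(t))\ \text{a.e.},\quad k(0)=\bar k,\\ &k(t)\in\mathbb R^n_+,\quad c(t)\in\mathbb R_+.\end{aligned}\tag{2.1}$$
The fiscal rule is part of $F$. The leading case for $n=1$ is $F(k,c)=f(k)-dk-c-g(k,c)$, where $g$ is government expenditure.

**Assumption 1.** The function $u:\mathbb R^{1+n}_+\to\mathbb R\cup\{-\infty\}$ is continuous, concave and nondecreasing, and is real-valued on $\mathbb R^{1+n}_{++}$. For each $k\in\mathbb R^n_{++}$, the function $u(\cdot,k)$ is strictly concave, and its right derivative tends to $+\infty$ as $c\to0$ and to $0$ as $c\to\infty$.

**Assumption 2.** Each $F_i:\mathbb R^{n+1}_+\to\mathbb R$ is continuous, concave, and nonincreasing in $c$. The set $I$ of indices $i$ for which $F_i$ depends on $c$ is nonempty.

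**Assumption 3.** There is $\nu>0$ such that $F_i(k,c)\ge-\nu(k_i+c)$ for all $i,k,c$.

**Assumption 4.** On each compact convex subset of $\mathbb R^{1+n}_{++}$, the function $u(c,k)+\mu c^2/2$ is concave for some $\mu>0$.

For $n=1$, Assumptions 1–2 follow from Assumptions 1–4 of [9]. Assumption 3 serves only to connect the value function with the HJB equation. Assumption 4 is what we mean by local strong concavity in consumption. It holds for every CRRA utility function.

### 2.2 Admissibility and the Value Function

A pair $(k(t),c(t))$ is **admissible** if $k$ is locally absolutely continuous, $c$ is locally integrable, the constraints in (2.1) hold, and the integral is defined in $[-\infty,\infty]$. This integral is its **payoff**. For $\bar k\in\mathbb R^n_{++}$, the **value** $\bar V(\bar k)$ is the supremum of the payoffs. A pair is **optimal** if its payoff is finite and equals $\bar V(\bar k)$. We call $\bar V$ **finite** if it is real-valued on $\mathbb R^n_{++}$.

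### 2.3 Subdifferentials and Hölder Continuity

For a concave $V:\mathbb R^n_{++}\to\mathbb R$, put
$$\partial V(k)=\{p\mid V(k')\le V(k)+p\cdot(k'-k)\text{ for all }k'\}.$$
We use the following facts from Rockafellar [14]. A real-valued concave function is Lipschitz on compact subsets of the interior of its domain. The map $\partial V$ has nonempty convex values and a closed graph, and it sends compact sets to compact sets. The directional derivative of $V$ at $k$ in the direction $e$ is $\min_{p\in\partial V(k)}p\cdot e$.

If $k(t)$ is locally absolutely continuous, then so is $V(k(t))$, and for almost every $t$,
$$\frac d{dt}V(k(t))=p\cdot\dot k(t)\quad\text{for all }p\in\partial V(k(t)).\tag{2.2}$$
Indeed, $s\mapsto V(k(s))-p\cdot k(s)$ is maximized at $s=t$.

A function is **locally $\alpha$-Hölder** if it is Hölder continuous with exponent $\alpha$ on each compact subset of its domain. For a compact interval $J$, the space $H^1(J)$ consists of the absolutely continuous functions with derivative in $L^2(J)$. We write $x_+=\max\{x,0\}$.

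### 2.4 HJB Equation

Define
$$h(k,c,p)=u(c,k)+p\cdot F(k,c),\qquad H(k,p)=\sup_{c\ge0}h(k,c,p).$$
A continuous $V:\mathbb R^n_{++}\to\mathbb R$ is a **viscosity solution** to the HJB equation if two conditions hold. If a $C^1$ function $\varphi$ touches $V$ locally from below at $k$, then $H(k,\nabla\varphi(k))\le\rho V(k)$. If it touches from above, then the reverse inequality holds.

Let $P=\{p\in\mathbb R^n_+\mid\sum_{i\in I}p_i>0\}$. We denote by $\mathscr S$ the set of concave viscosity solutions with $\partial V(k)\subset P$ for all $k$. For $n=1$, these are all the increasing concave viscosity solutions. No growth condition is imposed.

## 3 Results

### 3.1 Basic Lemma and Proposition

The next two statements extend results of [8, 9] to our setting. They are proved in the appendix.

**Lemma 1.** *Suppose that Assumptions 1–2 hold.*

1. *For $(p,k)\in P\times\mathbb R^n_{++}$, the function $h(k,\cdot,p)$ has a unique maximizer $c^*(p,k)$. The function $c^*$ is positive and continuous.*
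2. *If $V\in\mathscr S$, then $H(k,p)=\rho V(k)$ for all $k$ and all $p\in\partial V(k)$.*

**Proposition 1.** *Suppose that Assumptions 1–3 hold. If $\bar V$ is finite, then $\bar V\in\mathscr S$. If $u(c,k)=\log c$, then $\bar V$ is finite.*

### 3.2 The Consumption Function

**Theorem 1.** *Suppose that Assumptions 1–2 hold and $V\in\mathscr S$. Then $c^*(p,k)$ has the same value $\sigma(k)$ for all $p\in\partial V(k)$, and $\sigma$ is continuous. If $V=\bar V$, every optimal pair satisfies $c(t)=\sigma(k(t))$ for almost every $t$ with $k(t)\in\mathbb R^n_{++}$.*

*Proof.* Let $p,p'\in\partial V(k)$ and $c=c^*((p+p')/2,k)$. By Lemma 1,
$$\rho V(k)=\tfrac12h(k,c,p)+\tfrac12h(k,c,p'),$$
and neither value of $h$ exceeds $\rho V(k)$. Both therefore equal $\rho V(k)$, so $c=c^*(p,k)=c^*(p',k)$. Continuity of $\sigma$ follows from that of $c^*$, because $\partial V$ is locally bounded and has a closed graph.

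For an optimal pair, the principle of optimality gives
$$\int_0^te^{-\rho s}u(c(s),k(s))\,ds+e^{-\rho t}\bar V(k(t))=\bar V(\bar k)$$
on the open set of times at which $k(t)\in\mathbb R^n_{++}$. Differentiating with (2.2), we obtain $h(k(t),c(t),p)=\rho\bar V(k(t))$ for $p\in\partial\bar V(k(t))$, almost everywhere on this set. Thus $c(t)$ is the maximizer. ∎

We call $\sigma$ the **consumption function** of $V$. The inclusion (1.1) is therefore the ordinary differential equation
$$\dot k=F(k,\sigma(k)),\tag{3.1}$$
whose right-hand side is continuous. A solution of (3.1) in $\mathbb R^n_{++}$ is called a **path** of $V$, and a zero of the right-hand side is a **steady state**.

Let $k(t)\in\mathbb R^n_{++}$ be locally absolutely continuous with $\dot k\le F(k,c)$ componentwise. Since prices are nonnegative, (2.2) and Lemma 1 give
$$\frac d{dt}V(k(t))\le\rho V(k(t))-u(c(t),k(t))\quad\text{a.e.}\tag{3.2}$$
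Equality holds if $k$ is a path of $V$ and $c=\sigma(k)$.

### 3.3 Hölder Continuity

Throughout this subsection, Assumptions 1, 2 and 4 hold and $V\in\mathscr S$. Fix a compact set $K\subset\mathbb R^n_{++}$ and a compact convex set $K'\subset\mathbb R^n_{++}$ whose interior contains $K$. By Peano's theorem, there is $T>0$ such that paths starting in $K$ exist on $[0,T]$ and remain in the interior of $K'$. The letter $C$ denotes constants that depend only on the model, on $V$, and on the compact sets involved.

By Assumption 4, for $(p,k,c)$ in a compact subset of $P\times\mathbb R^{n+1}_{++}$ there is $\mu>0$ with
$$H(k,p)-h(k,c,p)\ge\frac\mu2\,|c-c^*(p,k)|^2.\tag{3.3}$$

**Lemma 2.** *The function $c^*$ is locally $1/2$-Hölder.*

*Proof.* Let $(p,k)$ and $(p',k')$ lie in a compact set, at distance $r$, and let $c,c'$ be the corresponding maximizers. By (3.3) and the local Lipschitz continuity of $h$,
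$$\frac\mu2|c-c'|^2\le h(k,c,p)-h(k,c',p)\le h(k',c,p')-h(k',c',p')+Cr\le Cr.\qquad∎$$

This lemma gives no modulus for $\sigma$ by itself, because $\partial V$ may jump. The next lemma shows that any shadow price can nevertheless be followed forward along a path at bounded speed.

**Lemma 3.** *Let $k(t)$ be a path with $k(0)\in K$, and let $p\in\partial V(k(0))$. For each $t\in[0,T]$, there is $p'\in\partial V(k(t))$ with $|p'-p|\le Ct$.*

*Proof.* Put $c(t)=\sigma(k(t))$. For a unit vector $e$ and a small $\varepsilon>0$, let $k_\varepsilon$ solve
$$\dot k_\varepsilon=F(k_\varepsilon,c(t)),\qquad k_\varepsilon(0)=k(0)+\varepsilon e.$$
By Gronwall's inequality, $k_\varepsilon$ stays in $K'$ and $|k_\varepsilon(t)-k(t)-\varepsilon e|\le C\varepsilon t$. Apply (3.2) to $k_\varepsilon$ and subtract the corresponding equality for $k$. This gives $\frac d{dt}[V(k_\varepsilon)-V(k)]\le C\varepsilon$. Hence
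$$V(k(t)+\varepsilon e)-V(k(t))\le V(k(0)+\varepsilon e)-V(k(0))+C\varepsilon t\le\varepsilon(p\cdot e+Ct).$$
Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we obtain
$$\min_{q\in\partial V(k(t))}(q-p)\cdot e\le Ct.$$
Let $p'$ be the point of $\partial V(k(t))$ nearest to $p$. If $p'\ne p$, take $e=(p'-p)/|p'-p|$. The minimum is then $|p'-p|$. ∎

**Lemma 4.** *Let $k^1,k^2$ be paths starting in $K$. Put $c^i(t)=\sigma(k^i(t))$ and let $p^i\in\partial V(k^i(0))$. Then*
$$\int_0^T|c^1(t)-c^2(t)|^2dt\le C\,|p^1-p^2|\,|k^1(0)-k^2(0)|.$$

*Proof.* Let $m=(k^1+k^2)/2$ and
$$D=V(m)-\tfrac12V(k^1)-\tfrac12V(k^2)\ge0.$$
Concavity gives $\dot m\le F(m,(c^1+c^2)/2)$. Thus (3.2) applies to $m$, and it holds with equality for $k^1$ and $k^2$. By Assumption 4,
$$\dot D\le\rho D-\frac\mu8|c^1-c^2|^2.$$
Since $D(T)\ge0$, it follows that $\frac\mu8\int_0^Te^{-\rho t}|c^1-c^2|^2dt\le D(0)$. Finally, the definition of $\partial V$ gives $D(0)\le\frac14(p^1-p^2)\cdot(k^2(0)-k^1(0))$. ∎

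**Theorem 2.** *Suppose that Assumptions 1, 2 and 4 hold, and let $\sigma$ be the consumption function of $V\in\mathscr S$.*

1. *If $c^*$ is locally $\beta$-Hölder, where $1/2\le\beta\le1$, then $\sigma$ is locally $\beta/(1+2\beta)$-Hölder. In particular, $\sigma$ is always locally $1/4$-Hölder.*
2. *If $n=1$, then $\sigma$ is locally $1/2$-Hölder.*
3. *A path is uniquely determined, forward in time, by its initial point. Along it, $c(t)=\sigma(k(t))$ belongs to $H^1$ on every compact time interval.*

*Proof.* (1) Take two points of $K$ at distance $r>0$, and paths $k^1,k^2$ starting from them. By Theorem 1, $c^i(t)$ may be computed from any element of $\partial V(k^i(t))$. Using the element provided by Lemma 3, we get $|c^i(t)-c^i(0)|\le Ct^\beta$. By Lemma 4, $\int_0^T|c^1-c^2|^2dt\le Cr$. Therefore, for $0<\tau\le T$,
$$|c^1(0)-c^2(0)|\le\frac1\tau\int_0^\tau|c^1-c^2|\,dt+C\tau^\beta\le C\sqrt{r/\tau}+C\tau^\beta.$$
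For small $r$, choose $\tau=r^{1/(1+2\beta)}$. For the remaining $r$, it suffices that $\sigma$ is bounded on $K$. By Lemma 2, we can always take $\beta=1/2$.

(2) Let $K$ be an interval and put $v(k)=F(k,\sigma(k))$. Take $k_1,k_2\in K$ at distance $r$, and let $c_i=\sigma(k_i)$ and $p_i\in\partial V(k_i)$. By (3.3),
$$\begin{aligned}\frac\mu2|c_1-c_2|^2&\le\rho V(k_1)-h(k_1,c_2,p_1)\\&\le\rho V(k_2)-h(k_2,c_2,p_1)+Cr=(p_2-p_1)v(k_2)+Cr.\end{aligned}$$
By symmetry, the left-hand side is also at most $(p_1-p_2)v(k_1)+Cr$. If $v(k_1)v(k_2)\ge0$, one of the two products is nonpositive, so $|c_1-c_2|\le C\sqrt r$. Otherwise $v$ has a zero $k_0$ between $k_1$ and $k_2$. We then apply the preceding case to $(k_1,k_0)$ and to $(k_0,k_2)$.

(3) By Lemma 4, two paths from the same point have the same consumption on $[0,T]$. They coincide there because $F$ is locally Lipschitz. This proves forward uniqueness.

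Now let $K$ be a compact neighbourhood of a given compact arc of a path, and let $k(t_0)$ be on this arc. Apply Lemma 4 to $k(t_0+\cdot)$ and $k(t_0+s+\cdot)$, with initial prices chosen by Lemma 3. For small $s>0$,
$$\int_{t_0}^{t_0+T}|c(t+s)-c(t)|^2dt\le Cs^2.$$
The difference quotients of the continuous function $c$ are thus bounded in $L^2$, so $c\in H^1([t_0,t_0+T])$. Finitely many such intervals cover the arc. ∎

### 3.4 One Capital Good: The Possible Consumption Functions

We need the following case of Mangasarian's sufficient condition [10].

**Lemma 5.** *Let $n=1$ and $u=\log c$, and let $(k,c)$ be an admissible pair with finite payoff. Suppose that $p(t)>0$ is locally absolutely continuous, $e^{-\rho t}p(t)k(t)\to0$, and*
$$\left(\rho-\frac{\dot p}{p},\,-\frac1{pc}\right)\in\partial F(k,c)\quad\text{a.e.}$$
*Then $(k,c)$ is optimal.*

*Proof.* For any admissible $(\tilde k,\tilde c)$ with the same initial point,
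$$e^{-\rho t}(\log\tilde c-\log c)\le e^{-\rho t}\,\frac{\tilde c-c}{c}\le-\frac d{dt}\left[e^{-\rho t}p\,(\tilde k-k)\right].$$
The integral over $[0,t]$ is at most $e^{-\rho t}p(t)k(t)$, which tends to $0$. ∎

**Theorem 3.** *Let $n=1$, $\rho>0$, and $J=[a,b]$ with $0<a<b$.*

1. *Suppose that Assumptions 1, 2 and 4 hold, $V\in\mathscr S$, and $J$ contains no steady state. Then $\sigma\in H^1(J)$.*
2. *Conversely, let $\phi\in H^1(J)$ be positive and let $u=\log c$. There are $L>0$ and a convex rule $g\ge0$ with $g(0,0)=0$ such that $F(k,c)=Lk-c-g(k,c)$ satisfies Assumptions 2–3, $J$ contains no steady state, and the consumption function of $\bar V$ equals $\phi$ on $J$.*

*Proof.* In (1), a path crosses $J$ in finite time, and it is a $C^1$ diffeomorphism from a time interval onto $J$. The claim follows from Theorem 2(3). We prove (2) in three steps.

**Step 1: a family of affine technologies.** For $y\in J$, put
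$$M(y)=1+\frac{\phi(b)}b+\sup_{k\in J\setminus\{y\}}\frac{|\phi(k)-\phi(y)|}{|k-y|}.$$
The supremum is bounded by the Hardy–Littlewood maximal function of $\phi'$. Hence $M\in L^2(J)$. Also $|\phi'|\le M$ almost everywhere. Define $q$ on $[a,\infty)$ by
$$q'(k)=\rho+\int_{\min\{k,b\}}^bM(y)^2dy,\qquad q(a)=aq'(a).$$
Since $q$ is concave, $q(k)\ge kq'(k)\ge\rho k$. Extend $\phi$ by $\phi(k)=\phi(b)q(k)/q(b)$ for $k\ge b$. The extension has slope at most $\phi(b)/b$, so
$$|\phi(k)-\phi(y)|\le M(y)|k-y|\qquad(y\in J,\ k\ge a).\tag{3.4}$$

For a constant $N$, define on $[a,\infty)$
$$E(k)=N+\int_a^k\frac{\rho}{q(y)}\,dy-\log\phi(k),\qquad v=qE,\qquad R=\rho+q'E,\qquad s=\frac q\phi.$$
Then $v'=R-s\phi'$, and $E,R,s$ are constant on $[b,\infty)$. On $J$, we have $|s'|\le CM$ and
$$R'=-M^2E+q'E'\le-(E-C)M^2,$$
where $C$ does not depend on $N$. Fix $N$ so large that $E>0$ and $R'\le-|s'|M$ almost everywhere on $J$. For $y\ge a$, put
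$$\ell_y(k,c)=v(y)+R(y)(k-y)-s(y)(c-\phi(y)).$$

**Step 2: their lower envelope.** For almost every $y$,
$$\frac{\partial}{\partial y}\ell_y(k,c)=R'(y)(k-y)-s'(y)(c-\phi(y)).$$
Thus $\ell_y=\ell_b$ for $y\ge b$. If $k\ge a$ and $c=\phi(k)$, then (3.4) shows that this derivative is nonpositive for $y<k$ and nonnegative for $y>k$. Consequently,
$$\min_{y\in J}\ell_y(k,\phi(k))=\ell_k(k,\phi(k))=v(k)\qquad(k\ge a).$$
The functions $v$ and $\phi$ are affine on $[b,\infty)$. We can therefore choose $L$ with $Lk\ge v(k)+\phi(k)$ for all $k\ge a$. Set
$$F(k,c)=\min\Big\{Lk-c,\ \min_{y\in J}\ell_y(k,c)\Big\}.$$
This function is continuous, concave and decreasing in $c$, and $g=Lk-c-F$ is convex and nonnegative. Moreover,
$$\ell_y(0,0)=(q(y)-yq'(y))E(y)+q(y)-\rho y\ge0.$$
Since $R>0$ and $s$ is bounded, $F(0,0)=0$ and Assumption 3 holds. For $k\ge a$, we have $F(k,\phi(k))=v(k)>0$ and $(R(k),-s(k))\in\partial F(k,\phi(k))$.

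**Step 3: optimality.** Let $\dot k=v(k)$ with $k(0)=a$, and put $c=\phi(k)$ and $p=1/q(k)$. The solution exists for all $t\ge0$ and crosses $J$. Its payoff is finite because $|\log c(t)|$ grows at most linearly. We have
$$\rho-\dot p/p=R(k),\qquad 1/(pc)=s(k),\qquad pk\le1/\rho.$$
By Lemma 5, the pair is optimal. Proposition 1 and Theorem 1 now give $\sigma=\phi$ on $J$. ∎

Some elements of $H^1(J)$ are not Hölder with any exponent above $1/2$. Hence Theorem 2(2) is sharp, even away from steady states. Theorem 3 also shows that a convex rule can make optimal consumption fail to be monotone on every subinterval of $J$.

### 3.5 Several Capital Goods: Sharpness of the Exponents

Let $\rho=1$, $u=\log c$ and $k=(x,y)$, and consider
$$\dot x=2x+3\min\{y,1\}-c,\qquad\dot y=1-y-G\big(x,\ c-x-\tfrac32\big).\tag{3.5}$$
Here $x$ is private capital, and $y$ is public capital that is productive up to the capacity $1$. Routine maintenance moves $y$ toward capacity. The expenditure $G$ is a means-tested consumption subsidy, diverted from maintenance.

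We require $G:\mathbb R_+\times\mathbb R\to\mathbb R_+$ to be continuous and convex, with the following properties:

- $G(x,\gamma)$ is nonincreasing in $x$;
- $G(x,\gamma)$ is nondecreasing in $\gamma$, with slope at most $1/2$;
- $G(0,0)\le1$, and $G(a,0)=0$ for some $a\ge1$.

Then Assumptions 1–4 hold with $\nu=1$, so $\bar V\in\mathscr S$. Let $\sigma$ be its consumption function. We write $D_\pm G$ for the one-sided derivatives in $\gamma$.

The mechanism is as follows. Just above capacity, public capital is a free good and the subsidy does not affect consumption. Just below capacity, its price is bounded away from zero. The width of the transition depends on the *total* future subsidy, whereas the change in consumption depends on the *marginal* subsidy.

**Lemma 6.** *Let $0<\tau\le1/2$ and $x=a-\tau$, and suppose that $r=\tau G(x,0)>0$. Then $\sigma(x,1+r)=x+3/2$, and the number $\gamma=\sigma(x,1-r)-\sigma(x,1+r)$ satisfies*
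$$\gamma\le\tau-D_-G(x,\gamma).$$

*Proof.* Define $w(x,y)=x+\frac12+\min\{y,1\}$ and $U=1+\log w>0$. Along any admissible pair, $\dot w\le2w-c$ almost everywhere. This is checked separately on $\{y<1\}$ and $\{y\ge1\}$. Hence
$$\log c\le\log w+\frac cw-1\le U-\dot U.$$
Multiplying by $e^{-t}$ and integrating gives $\bar V\le U$. Equality is attained by any admissible pair with $c=w$ and $\dot w=w$. Such a pair exists in the following two cases.

First, suppose that initial private capital is at least $a$. Solve (3.5) with $c=w$ and with $G$ omitted. Then $\dot w=w$, private capital increases, and $c(t)-x(t)-3/2\le0$. Thus $G$ does vanish along this pair.

Second, suppose that the initial point is $(x,1+r)$. Put $c(t)=x(t)+\frac32=(x+\frac32)e^t$. The second equation of (3.5) gives
$$e^t(y(t)-1)=r-\int_0^te^{t'}G(x(t'),0)\,dt'\ge r-\frac{\tau G(x,0)}{x+3/2}\ge0,$$
because the integrand vanishes once $x(t')\ge a$. So $y(t)\ge1$, and the first equation holds too. This pair is optimal, and Theorem 1 gives $\sigma(x,1+r)=x+3/2$.

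Note that $r\le1/2$. Let $p\in\partial\bar V(x,1-r)$ and $W=a+3/2$. We have $\bar V\le U$, with equality at $(a,1-r)$ and $(x,1+r)$. Therefore
$$\tau p_1\ge U(a,1-r)-U(x,1-r)\ge\frac\tau W,\qquad2rp_2\ge U(x,1+r)-U(x,1-r)\ge\frac rW.$$
Put $c=\sigma(x,1-r)=W-\tau+\gamma$ and $s=D_-G(x,\gamma)\in[0,1/2]$. The left derivative of $h$ at its maximizer is nonnegative, so
$$\frac1c\ge p_1+p_2s\ge\frac{2+s}{2W}.$$
Since $W\ge5/2$, we conclude that $\tau-\gamma=W-c\ge Ws/(2+s)\ge s$. ∎

**Theorem 4.** *Let $\rho=1$ and $u=\log c$. Each of the following holds for some $F$ satisfying Assumptions 2–3, where $\sigma$ is the consumption function of $\bar V$.*

1. *Given $\beta\in[1/2,1]$: we have $n=2$, $c^*$ is locally $\beta$-Hölder, and $\sigma$ is not locally $\alpha$-Hölder for any $\alpha>\beta/(1+2\beta)$.*
2. *Given a nondecreasing $\omega:\mathbb R_{++}\to\mathbb R_{++}$ with $\omega(r)=o(r^{1/4})$ as $r\to0$: we have $n=2$, and there are points $k_j\ne k_j'$ converging to $(1,1)$ such that*
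$$\frac{|\sigma(k_j)-\sigma(k_j')|}{\omega(|k_j-k_j'|)}\to\infty.$$
3. *We have $n=3$, $F$ consists of finitely many polynomial pieces of degree at most two, and*
$$|\sigma(k)-\sigma(k')|\ge\tfrac16|k-k'|^{1/4}$$
*for pairs $k\ne k'$ arbitrarily close to $(1,1,1)$.*

*Proof.* **Step 1: a rule with many brackets.** Let $1/4\ge\delta_1\ge\delta_2\ge\dots>0$ and $\tau_j=2^{-j}\delta_j^2$. The rule
$$G(x,\gamma)=\sum_{j\ge1}2^{-j}\,(1-x+\delta_j\gamma-\tau_j)_+$$
meets our requirements with $a=1$. Apply Lemma 6 with $\tau=2\tau_j$. For $i<j$ we have $\tau_i\ge2\tau_j$, so
$$0<G(1-2\tau_j,0)\le4\cdot2^{-j}\tau_j.$$

Consider the number $\gamma$ in Lemma 6. Either $\gamma\le-2^{-j}\delta_j$, or the $j$th bracket is positive at $(1-2\tau_j,\gamma)$. In the second case $D_-G\ge2^{-j}\delta_j$, and the lemma gives
$$\gamma\le2\tau_j-2^{-j}\delta_j\le-2^{-j-1}\delta_j.$$
In both cases, the two points $k_j,k_j'$ of the lemma satisfy
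$$0<|k_j-k_j'|\le16\cdot2^{-3j}\delta_j^4,\qquad|\sigma(k_j)-\sigma(k_j')|\ge2^{-j-1}\delta_j.\tag{3.6}$$
They converge to $(1,1)$.

**Step 2: proof of (2).** Since $\omega(r)=o(r^{1/4})$, we can choose the $\delta_j$ successively so that $\omega(16\cdot2^{-3j}\delta_j^4)\le2^{-j}\delta_j/j$. Then (3.6) proves (2).

Taking $\omega(r)=r^{1/4}/\log(e+1/r)$ and using Lemma 2, we also obtain (1) for $\beta=1/2$.

**Step 3: proof of (1) for $\beta>1/2$.** Put $\theta=(1-\beta)/(2\beta-1)$ and $\delta_j=2^{-\theta j}/4$. By (3.6), $\sigma$ has no Hölder exponent above
$$\frac{1+\theta}{3+4\theta}=\frac\beta{1+2\beta}.$$

It remains to estimate $c^*$. Let $(p,k)$ and $(p',k')$ lie in a compact subset of $P\times\mathbb R^2_{++}$, at distance $r$. Let $c,c'$ be the maximizers, and assume that $\Delta=c'-c>0$. Write $\gamma=c-x-3/2$ and $\gamma'=c'-x'-3/2$. The first-order conditions give
$$\frac1c\le p_1+p_2D_+G(x,\gamma),\qquad\frac1{c'}\ge p_1'+p_2'D_-G(x',\gamma').$$
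If $\delta_j\Delta>2r$, the argument of the $j$th bracket is strictly larger at $(x',\gamma')$ than at $(x,\gamma)$. This bracket then contributes at least as much to $D_-G(x',\gamma')$ as to $D_+G(x,\gamma)$. Subtracting the two inequalities, we obtain
$$\Delta\le Cr+C\sum_{j:\ \delta_j\le2r/\Delta}2^{-j}\delta_j.$$
If $\theta=0$, either the sum is empty or $\Delta\le8r$, so $c^*$ is locally Lipschitz. If $\theta>0$, the sum is geometric and is at most $C(r/\Delta)^{1+1/\theta}$. Hence either $\Delta\le Cr$ or $\Delta\le Cr^{(1+\theta)/(1+2\theta)}=Cr^\beta$.

**Step 4: proof of (3).** Add a third stock $z$ with $\dot z=0$. Let $\psi(t)=\int_0^t\min\{s_+,1\}\,ds$, and use in (3.5) the rule
$$G_z(x,\gamma)=\tfrac12\big(1-x+\psi(\gamma+1-z)\big)_+.$$
It is jointly convex in $(x,\gamma,z)$. For each $z\ge0$, it meets our requirements with $a=1+\psi(1-z)$. Hence Assumptions 2–3 hold. Because $z$ is constant and its price does not enter $h$, the function $\sigma(\cdot,\cdot,z)$ is the consumption function of (3.5) with $G=G_z$.

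Take $z=1-\zeta$ with $0<\zeta\le1/4$, and apply Lemma 6 with $\tau=\zeta^2$. Then $x=1-\zeta^2/2$, and the two points are at distance $2r=\zeta^4$. Since $x<1$ and $\gamma+\zeta\le\tau+\zeta\le1$,
$$D_-G_z(x,\gamma)=\tfrac12\psi'(\gamma+\zeta)\ge\tfrac12(\gamma+\zeta).$$
Thus $\gamma\le\zeta^2-(\gamma+\zeta)/2$, which yields $\gamma\le-\zeta/6$. ∎

Adding idle stocks extends these examples to every larger $n$.

## 4 Examples

### 4.1 The Keynesian Rule

Subsection 4.2 of [9] considers $n=1$, $u=u(c)$, and
$$F(k,c)=f(k)-dk-c-B\,(Af(k)-c)_+,\qquad0<A,B<1,\quad d\ge0.$$
The function $f$ is continuous and strictly concave, with $f(0)=0$. It is $C^1$ on $\mathbb R_{++}$, and $f'(\mathbb R_{++})=\mathbb R_{++}$. The function $u$ satisfies Assumption 1, is $C^1$ on $\mathbb R_{++}$, and is bounded above by an increasing affine transform of a CRRA function.

It is shown there that $\bar V$ is a finite, increasing and concave viscosity solution, so $\bar V\in\mathscr S$. Differentiability of $\bar V$ is proved for $d=0$ and left open for $d>0$.

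**Proposition 2.** *In this model, $\bar V$ is continuously differentiable for every $d\ge0$.*

*Proof.* It suffices to show that $\partial\bar V$ is single-valued. Suppose that $\partial\bar V(k^*)$ contains $p\ne p'$, and let $c=\sigma(k^*)$. By Theorem 1 and Lemma 1, $c$ maximizes both $h(k^*,\cdot,p)$ and $h(k^*,\cdot,p')$, with the same maximum. Hence $F(k^*,c)=0$.

If $F$ were differentiable in $c$ at this point, the first-order conditions would give $p=p'$. So $c=Af(k^*)$, and therefore
$$(1-A)f(k^*)=dk^*,\qquad\rho\bar V(k^*)=u(Af(k^*)).$$

Consider the policy $c=Af(k)$, which keeps the economy at the threshold of the rule. It gives $\dot k=b(k)$, where $b(k)=(1-A)f(k)-dk$. The function $b$ is strictly concave and vanishes at $0$ and $k^*$, so $b'<0$ near $k^*$. Small intervals around $k^*$ are thus invariant. On them, the derivative of $k(t)$ with respect to its initial value lies in $(0,1]$. By dominated convergence, the payoff $S(\bar k)$ of this policy is differentiable near $k^*$.

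Now $S\le\bar V$, with equality at $k^*$. As in Benveniste and Scheinkman [1], every element of $\partial\bar V(k^*)$ must equal $S'(k^*)$. This contradicts $p\ne p'$. ∎

### 4.2 A Rule that Produces a Kink

Let $n=1$, $\rho=1/2$ and $u=\log c$, and let
$$F(k,c)=k-c-g(k,c),\qquad g(k,c)=(k-1)_++\Big(c-\frac{1+k}2\Big)_+.$$
Our Assumptions 1–4 hold, and so do Assumptions 1–6 of [9]. In Assumption 5 of that paper, take $\theta=1$ and the point $(1/2,1/4)$. In its Assumption 6, take $\varepsilon_0=1$ and the function $(1+k)/2-c$.

**Proposition 3.** *In this model, $[1/2,1]\subset\partial\bar V(1)$, and $\sigma(k)=1-\sqrt{1-k}$ for $0<k\le1$.*

*Proof.* For $\lambda\in[0,1]$, we have $g\ge\frac{1+\lambda}2(k-1)+\lambda(c-\frac{1+k}2)$. Equivalently,
$$F(k,c)\le\rho(k-1)-(1+\lambda)(c-1).\tag{4.1}$$
With $p=1/(1+\lambda)$, every admissible pair therefore satisfies
$$\log c\le c-1\le p\,[\rho(k-1)-\dot k].$$
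Discounting and integrating gives $\bar V(\bar k)\le p(\bar k-1)$. The constant pair $(1,1)$ has payoff $0$. Hence $\bar V(1)=0$ and $p\in\partial\bar V(1)$.

Next, for $0<c_0<1$, put $c(t)=\min\{c_0e^{t/2},1\}$ and $k(t)=2c(t)-c(t)^2$. This pair is admissible, and $g=0$ along it. Apply Lemma 5 with $p(t)=1/c(t)$. The required supergradient is $(1,-1)$ while $c<1$, which is valid because $g\ge0$. Afterwards it is $(1/2,-1)$, which is valid by (4.1). The pair is thus optimal, and $1-k=(1-c)^2$ along it. Theorem 1 gives the formula for $\sigma$. ∎

## 5 Discussion

The closest work is Hosoya [9]. Its Corollary 2 obtains continuous optimal consumption when $F$ is continuously differentiable in $c$ on $\{F=0\}$. Theorem 1 shows that continuity does not need this hypothesis. Section 5 of [9] suggests that $\bar V$ can have a kink only if (1.1) is a genuine inclusion. Proposition 3 shows that this is not so. In that example viscosity solutions are needed, although the optimal path solves an ordinary differential equation.

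The Lipschitz results of Santos [15], Gota and Montrucchio [7], and Dontchev, Krastanov and Veliov [5] concern smooth data. Rincón-Zapatero and Santos [13] allow binding constraints and derive continuity of the policy from differentiability of the value function. Goebel [6] studies the feedback map of convex control problems through subdifferentials, and the short argument for Theorem 1 is in that spirit. To our knowledge, the exponents in Theorems 2 and 4 and the characterization in Theorem 3 are new.

Several of our tools are classical. Lemma 2 is the usual square-root estimate for strongly concave maximization; see Bonnans and Shapiro [2]. In discrete time, such estimates apply directly to the Bellman maximization, and Montrucchio [12] is a basic reference on policy regularity in that setting. In continuous time, the maximand contains $\partial V$ rather than $V$, so this direct route is closed. Dontchev and Hager [4] passed from an $L^2$ estimate to a pointwise one by means of regularity in time, as we do in Theorem 2(1). Theorem 2(3) uses the standard difference-quotient criterion; see Brezis [3]. Rationalizing a policy through supporting prices, as in Theorem 3, was done in discrete time by Mitra and Sorger [11].

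The dependence on $n$ has a simple explanation. By Theorem 1, $(p-p')\cdot F(k,\sigma(k))=0$ for all $p,p'\in\partial V(k)$. With one capital good, the economy must therefore stand still at a kink of $V$. With two, it can travel along the kink and cross the thresholds of the fiscal rule as it does so. The examples in Theorem 4 combine these two sources of irregularity.

## 6 Concluding Remarks

Under our assumptions, a non-smooth fiscal rule cannot make optimal consumption jump at positive capital stocks. With locally strongly concave utility, the worst response to a change of size $r$ in capital is of order $r^{1/2}$ for one capital good and $r^{1/4}$ for two or more.

Three questions remain open. First, we do not know the best exponent for exactly two capital goods when the rule has only finitely many smooth pieces. Second, Theorem 3 does not characterize consumption functions near a steady state. Proposition 3 shows that they can leave $H^1$ there. Third, our estimates are local and do not cover states at which some capital good is exhausted.

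## Appendix: Proofs of Lemma 1 and Proposition 1

For $i\in I$, the function $F_i$ has a supergradient with a negative $c$-component at some interior point. Hence there are $C,\delta>0$ such that
$$F_i(k,c)\le C(1+|k|)-\delta c\quad(i\in I),\qquad F_i(k,c)\le C(1+|k|)\quad(i\notin I).\tag{A.1}$$

**Proof of Lemma 1.** (1) By Assumption 1, $u(c,k)\le o(c)$ as $c\to\infty$, uniformly for bounded $k$. By (A.1), $h(k,c,p)\to-\infty$ as $c\to\infty$, uniformly on compact subsets of $P\times\mathbb R^n_{++}$. Thus maximizers exist and are locally bounded.

The slopes of $F_i(k,\cdot)$ are bounded near $0$, while the slope of $u(\cdot,k)$ tends to infinity. So a maximizer is positive. It is unique by strict concavity. A limit of maximizers is a maximizer, which gives continuity.

(2) Affine test functions give $H(k,p)\ge\rho V(k)$ for $p\in\partial V(k)$. At a point of differentiability, some $C^1$ function touches $V$ from below, so $H(k,\nabla V(k))\le\rho V(k)$. The set $\partial V(k)$ is the convex hull of the limits of gradients at nearby points [14, Theorem 25.6]. Since $H$ is continuous on $\mathbb R^n_{++}\times P$ and convex in $p$, the last inequality extends to all $p\in\partial V(k)$. ∎

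**Proof of Proposition 1.** The function $F_i+\nu(k_i+c)$ is concave and nonnegative on the orthant. It is therefore nondecreasing in every variable. Moreover, (A.1) and $k\ge0$ show that all admissible pairs from $\bar k$ satisfy
$$|k(t)|+\int_0^tc(s)\,ds\le Ce^{Ct},\tag{A.2}$$
where $C$ depends on $\bar k$. In Steps 2 and 3, and in the last sentence of Step 1, $\bar V$ is assumed finite.

**Step 1: comparison.** Let $c\ge0$ be locally integrable. Let $\kappa\ge0$ be locally absolutely continuous, with $\dot\kappa\le F(\kappa,c)$ and $\kappa(0)\le\bar k$. The operator
$$(\Phi k)(t)=e^{-\nu t}\bar k+\int_0^te^{-\nu(t-s)}\big[F(k(s),c(s))+\nu k(s)\big]ds$$
preserves order, and $\Phi\kappa\ge\kappa$. The iterates $\Phi^j\kappa$ increase. They are locally uniformly bounded by (A.1) and Gronwall's inequality. Their limit $k\ge\kappa$ solves $\dot k=F(k,c)$ with $k(0)=\bar k$. Applying this to larger initial points and to convex combinations of pairs with finite payoffs, we see that $\bar V$ is nondecreasing and concave.

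**Step 2: $\partial\bar V(\bar k)\subset P$.** Let $\mathbf e$ be the indicator vector of $I$, and put $b(t)=(e^{\nu(1-t)}-1)_+$. For an admissible pair from $\bar k$ with finite payoff, set
$$\kappa=k+b\,\mathbf e,\qquad\tilde c=c+1_{[0,1]}.$$
Since $\dot b=-\nu(b+1)$ on $(0,1)$, the monotonicity noted above gives $\dot\kappa\le F(\kappa,\tilde c)$.

On $[0,1/2]$, $\kappa$ lies in a compact subset of $\mathbb R^n_{++}$ that does not depend on the pair. Indeed, (A.2) bounds it from above, $\kappa_i\ge b(1/2)$ for $i\in I$, and $\dot k_i=F_i(k,0)\ge-\nu k_i$ for $i\notin I$. By (A.2), $c$ is below a fixed constant on a subset of $[0,1/2]$ of measure at least $1/4$. On this subset, $u(c+1,\kappa)$ exceeds $u(c,\kappa)$ by at least a fixed positive amount. Step 1 now yields $\bar V(\bar k+b(0)\mathbf e)>\bar V(\bar k)$. Hence $p\ge0$ and $p\cdot\mathbf e>0$ for all $p\in\partial\bar V(\bar k)$.

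**Step 3: the HJB equation.** Suppose that $\varphi$ touches $\bar V$ from below at $\bar k$. Use a constant consumption $c>0$ for a short time $t$, and continue almost optimally. This gives
$$\varphi(\bar k)\ge\int_0^te^{-\rho s}u(c,k(s))\,ds+e^{-\rho t}\varphi(k(t)).$$
Differentiating at $t=0$ and taking the supremum over $c$, we get $H(\bar k,\nabla\varphi(\bar k))\le\rho\bar V(\bar k)$.

The gradient of a function touching from above belongs to $\partial\bar V(\bar k)$. It therefore remains to exclude $H(\bar k,p)<\rho\bar V(\bar k)$ for $p\in\partial\bar V(\bar k)$. Suppose that this inequality holds. For $k$ near $\bar k$, we have $|F(k,c)|\le C(1+c)$, and by Step 2, $h(k,c,p)\le C-\delta'c$ for some $\delta'>0$. So the maximization can be restricted to a fixed compact interval on a full neighbourhood of $(\bar k,p)$, and $H$ is continuous there. Put
$$\varphi(k)=\bar V(\bar k)+p\cdot(k-\bar k)+|k-\bar k|^2.$$
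For some $\varepsilon\in(0,1)$, the ball $|k-\bar k|\le\varepsilon$ lies in $\mathbb R^n_{++}$, and $H(k,\nabla\varphi(k))\le\rho\varphi(k)-\varepsilon$ on it.

For an admissible pair, let $\tau$ be the smaller of $1$ and the first time at which $|k(t)-\bar k|=\varepsilon$. Its payoff is at most
$$\begin{aligned}\int_0^\tau e^{-\rho t}u\,dt+e^{-\rho\tau}\bar V(k(\tau))&\le\bar V(\bar k)-e^{-\rho}\big(\varepsilon\tau+|k(\tau)-\bar k|^2\big)\\&\le\bar V(\bar k)-e^{-\rho}\varepsilon^2.\end{aligned}$$
This contradicts the definition of $\bar V$. Thus $\bar V\in\mathscr S$.

**Step 4: logarithmic utility.** Apply the comparison in Step 1 with $c(t)=\kappa_i(t)=e^{-2\nu t}\min_j\bar k_j$ for all $i$. This shows that $\bar V(\bar k)>-\infty$. By (A.2) and Jensen's inequality, every admissible pair satisfies
$$\int_j^{j+1}\log(1+c(t))\,dt\le C(1+j)\qquad(j=0,1,\dots).$$
Hence $\bar V(\bar k)<\infty$. ∎
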